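\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ba}{\bm a}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\osc}{\operatorname{osc}}

\title{When Does the Margin Help in Anomaly Detection?\\ Three Phases of SSLM and a Sharp Threshold for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Small Sphere and Large Margin method (SSLM) differs from Support Vector Data Description (SVDD) by one term, which rewards a margin between normal data and labelled anomalies with weight $\mu$. A recent convex formulation makes its global optimum computable, but does not say what the margin achieves. We answer this question for the Gaussian kernel in any fixed dimension $d$, with $\ell$ examples and any bandwidth satisfying $\sigma\to0$ and $\ell\sigma^d\to\infty$. There are two explicit thresholds $\mu_0<\mu_1$. Below $\mu_0$ the optimal margin is exactly zero. Between the thresholds it is positive but negligible; for polynomial bandwidths it is smaller than every power of $1/\ell$. Above $\mu_1$ it has the natural order $\sigma^d$. The second threshold decides whether the labelled anomalies can be used consistently. Below it, spheres around the learned center can converge only to density level sets of the normal class. Above it, the spheres strictly inside the margin converge to Neyman--Pearson regions, while the small sphere, which is the customary decision rule, converges to no set at all. We also prove an exact out-of-sample $\nu$-property. Finally, for polynomial bandwidths we solve the quadratic program in closed form, up to a stretched-exponentially small error away from explicit interfaces.
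\end{abstract}

\noindent\textbf{Keywords:} small sphere and large margin, anomaly detection, phase transition, consistency, $\nu$-property

\section{Introduction and Background}

An anomaly detector is a region of the input space. Observations inside it are accepted as normal, and all others raise an alarm. When labelled anomalies are available, a good region meets three requirements. It contains most normal data, it excludes most anomalies of the kinds already seen, and it has small volume, so that it also excludes anomalies of new kinds.

Sphere-based methods look for such a region among the balls of a feature space \citep{Tax04,Ruff21}. The Small Sphere and Large Margin method (SSLM) of \citet{Wu09} uses two concentric spheres. Normal examples should lie inside the small one, anomalies should lie outside the large one, and the gap between the two is rewarded. \citet{Liu24} showed that SSLM is a convex quadratic program with a unique optimal center. Their description of the optimum splits into two cases, according to whether the margin is positive or zero.

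That work does not determine which case occurs for a given distribution, or whether a positive margin produces a good detector. This paper answers both questions asymptotically for the Gaussian kernel. The two answers involve different thresholds.

\subsection{Related work}

Let $(x_i,y_i)$, $i=1,\dots,\ell$, consist of $m$ normal examples ($y_i=1$) and $n$ anomalies ($y_i=-1$). Let $\Phi$ be the feature map of a kernel $k$ with Hilbert space $H$, and write $k_{ij}=k(x_i,x_j)$. For $\nu>0$, $\mu\ge0$ and $b>0$, SSLM is the problem
\begin{equation}\label{P}\tag{$\mathcal F$}
\min_{\ba\in H,\ r,t\ge0}\ \nu r-\mu t+\frac1\ell\sum_{y_i=1}\big(\|\Phi(x_i)-\ba\|^2-r\big)_+
+\frac b\ell\sum_{y_i=-1}\big(r+t-\|\Phi(x_i)-\ba\|^2\big)_+ .
\end{equation}
Here $r$ is the squared radius of the small sphere and $t$ is the margin. A new point is customarily accepted when it lies in the small sphere. The case $\mu=0$ is Support Vector Data Description (SVDD) with negative examples \citep{Tax04}. \citet{Gornitz13} observed that a closely related model is convex for kernels with constant diagonal. For every kernel, \citet[Sections 2 and 4.1]{Liu24} proved that if $\nu+\mu<m/\ell$ and $\mu\le bn/\ell$, then \eqref{P} is solvable and equivalent to a convex quadratic program with dual
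\begin{equation}\label{D}\tag{$\mathcal D$}
\begin{array}{ll}
\text{maximize}&-\frac1{2\ell\nu}\sum_{i,j}y_iy_jk_{ij}\alpha_i\alpha_j+\frac12\sum_iy_ik_{ii}\alpha_i\\[3pt]
\text{subject to}&\sum_iy_i\alpha_i=\ell\nu,\qquad \sum_{y_i=-1}\alpha_i\ge\ell\mu,\\[3pt]
&0\le\alpha_i\le1\ \ (y_i=1),\qquad 0\le\alpha_i\le b\ \ (y_i=-1).
\end{array}
\end{equation}

The closest statistical result is that of \citet{Vert06}. They studied Gaussian support vector machines without offset, with fixed regularization and vanishing bandwidth. They proved that the one-class solution converges in $L^2$ to a truncated density, so that its level sets strictly below the truncation level are consistent. Our Theorem~\ref{thm:center} is the analogue of their limit for SSLM. An $L^2$ limit cannot distinguish a zero margin from a small one, and it says nothing about the levels at which the limit is flat. Both spheres of SSLM sit at such levels. In the one-class case, \citet{Thomas15} observed experimentally that the learned offset can give poor regions.

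For a fixed analytic kernel, \citet{Scholkopf01} showed that the one-class $\nu$-property is asymptotically an equality. For the $\nu$-SVM with a fixed universal kernel, \citet{Steinwart03} showed that $\nu$ should slightly exceed twice the Bayes risk, and our threshold $\mu_1$ plays a similar role. \citet{Steinwart05} treated volume as an additional class, which is how we measure optimality.

Our proofs borrow two ideas from other subjects. \citet{Polyanskiy20} used the growth of a Gaussian mixture in the complex plane to bound the number of atoms of a maximum likelihood estimate. We use such growth bounds, together with gaps in the sample and a Remez inequality, to control level sets. We also use energy estimates with exponential weights, in the manner of \citet{Agmon82}.

\subsection{Motivation}

\emph{The Role of the Margin}. The margin is the only difference between SSLM and SVDD with negative examples. Its justification has been an analogy with classification, supported by experiments. One would like to know what can be learned with it that cannot be learned without it.

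\emph{Hyperparameter Selection}. The $\nu$-property of \citet[Section 4.4]{Liu24} brackets $\nu+\mu$ and $\mu/b$ between fractions of margin errors and of support vectors, provided that the margin is positive. To choose parameters from it, one must know when the margin is positive, whether the brackets close, and whether they apply to new data.

\emph{The Decision Rule}. SSLM returns a center and two radii, and any sphere around that center could serve as the detector. The optimization problem does not say which one to use.

\subsection{Contribution}

Let $p$ and $q$ be the densities of the normal and anomalous classes, each multiplied by its class probability. Define $\rho_0>0$ by $\int\min\{p,\rho_0\}=\nu$, and put
\begin{equation}\label{eq:thresholds}
\boxed{\ \mu_0=\int\frac{bq\,(p-\rho_0)_+}{p+bq},\qquad \mu_1=\int\min\{bq,(p-\rho_0)_+\}.\ }
\end{equation}

\begin{itemize}
\item \emph{Three Phases}: The optimal margin is zero for $\mu<\mu_0$, positive but $o(\sigma^d)$ for $\mu_0<\mu<\mu_1$, and of order $\sigma^d$ for $\mu>\mu_1$ (Theorem~\ref{thm:phases}). In the middle phase it is stretched-exponentially small for all polynomial bandwidths. For the narrow ones, $\log(1/t)$ has exact order $\sigma^2(\ell/\log\ell)^{2/d}$ (Theorem~\ref{thm:size}).

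\item \emph{A Sharp Threshold for Consistency}: For $\mu<\mu_1$, no choice of radius estimates anything but a level set of $p$. For $\mu>\mu_1$, the spheres strictly inside the margin estimate the optimal regions $\{p-bq>s\}$, and every nontrivial such region with $s>0$ is obtained for suitable parameters. The small sphere is inconsistent for every $\mu$ (Theorem~\ref{thm:consistency}).

\item \emph{Exact $\nu$-Property}: The known inequalities become equalities, on training data and on new data, once $\mu$ is replaced by $\max\{\mu,\mu_0\}$ (Proposition~\ref{prop:nu}). This gives a choice of $\mu$ that needs no validation data (Corollary~\ref{cor:tuning}).

\item \emph{Connection to Parzen Windows}: Away from explicit interfaces, the solution of the quadratic program equals a clipped Parzen estimate up to a stretched-exponentially small error (Theorem~\ref{thm:parzen}).
\end{itemize}

\subsection{Outline}

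Section~\ref{sec:model} gives the setting and two lemmas. Section~\ref{sec:limits} determines the limits of the center, radius and margin, and proves the $\nu$-property. Section~\ref{sec:consistency} treats the decision regions. Section~\ref{sec:parzen} gives the closed form and the size of the margin in the middle phase, and Section~\ref{sec:conclusion} concludes. The two longest proofs are in the appendices.

\section{The Gaussian SSLM}\label{sec:model}

Let $\X=[0,1]^d$ with $d$ fixed. The examples are independent copies of $(X,Y)$, where
\[
\Pr(X\in E,\,Y=1)=\int_Ep,\qquad \Pr(X\in E,\,Y=-1)=\int_Eq .
\]
We assume that $p$ and $q$ are continuous on $\X$ and zero outside, that $q>0$ on $\X$, and that each set $\{x\in\X:p-bq=s\}$ is null. Unless stated otherwise, integrals and level sets are taken in $\X$. Write $\pi_+=\int p$, $\pi_-=\int q$ and $M=\max(p+q)$. The kernel is $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ with $\sigma=\sigma_\ell$. Throughout the paper,
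\begin{equation}\label{eq:standing}
\boxed{\ \nu+\mu<\pi_+,\qquad\mu<b\pi_-,\qquad\sigma\to0,\qquad\lambda:=\ell\sigma^d\to\infty.\ }
\end{equation}
The first two conditions are the strict population form of those under which \eqref{D} was derived.

The parameters $\nu$ and $b$ are fixed. We allow \eqref{P} and \eqref{D} to be solved with a data-dependent margin parameter $\mu_\ell\ge0$ that converges to $\mu$; the main case is $\mu_\ell=\mu$. All limits of random quantities are in probability, and ``with high probability'' means with probability tending to one.

Let $\kappa_\sigma$ be the density of $N(0,\sigma^2I_d)$. For a weight vector $\alpha$ put
\[
w_\alpha=\frac1\ell\sum_iy_i\alpha_i\delta_{x_i},\qquad F_\alpha=\kappa_\sigma*w_\alpha .
\]
Choose, measurably, any optimal $(\ba,r,t)$ for \eqref{P} and any optimal $\alpha$ for \eqref{D}, and write $F=F_\alpha$. By the optimality conditions in \citet[Section 4.1]{Liu24}, $\ba=(\ell\nu)^{-1}\sum_iy_i\alpha_i\Phi(x_i)$. Hence
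\[
\|\Phi(x)-\ba\|^2=1+\|\ba\|^2-c_\ell F(x),\qquad c_\ell=2(2\pi\sigma^2)^{d/2}/\nu ,
\]
so $\sigma^d$ is the natural scale for differences of squared distances. The two spheres correspond to the levels
\[
\hat\rho_+=(1+\|\ba\|^2-r)/c_\ell,\qquad\hat\rho_-=\hat\rho_+-t/c_\ell
\]
of $F$. In these terms the remaining optimality conditions are
\begin{equation}\label{eq:kkt}
\begin{aligned}
y_i=1:&\quad\alpha_i=1\text{ if }F(x_i)<\hat\rho_+,\qquad\alpha_i=0\text{ if }F(x_i)>\hat\rho_+,\\
y_i=-1:&\quad\alpha_i=b\text{ if }F(x_i)>\hat\rho_-,\qquad\alpha_i=0\text{ if }F(x_i)<\hat\rho_-,\\
t>0:&\quad\textstyle\sum_{y_i=-1}\alpha_i=\ell\mu_\ell .
\end{aligned}
\end{equation}
For $\vartheta\in[0,1]$ define the decision region
\[
S(\vartheta)=\{x\in\X:\|\Phi(x)-\ba\|^2\le r+\vartheta t\}=\{F\ge(1-\vartheta)\hat\rho_++\vartheta\hat\rho_-\}.
\]
Thus $S(0)$ is the small sphere and $S(1)$ is the large one.

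The limits of the two levels are described by the continuous functions
\[
g_+(s)=\int\min\{p,s+bq\}\quad(s\ge0),\qquad g_-(s)=\int\min\{bq,(p-s)_+\}\quad(s\in\R).
\]

\begin{lemma}\label{lem:thresholds}
The thresholds satisfy $0<\mu_0<\mu_1<2\mu_0+\nu/2$. The system
\begin{equation}\label{eq:levels}
g_+(\rho_+)=\nu+\mu,\qquad g_-(\rho_-)=\mu,\qquad\rho_+>\max\{\rho_-,0\}
\end{equation}
has a solution if and only if $\mu>\mu_1$. The solution is then unique, and $\rho_-<\rho_0<\rho_+$.
\end{lemma}

\begin{proof}
Since $0<\nu<\pi_+$, the number $\rho_0$ is well defined and $\{p>\rho_0\}$ has positive volume. On this set put $v=p-\rho_0$, $v'=bq$ and $z=\min\{v,v'\}>0$. Then
\[
z>\frac{vv'}{v+v'+\rho_0}\ge\frac{z^2}{2z+\rho_0}>\frac z2-\frac{\rho_0}4 .
\]
Integrating, and using $\rho_0\vol\{p>\rho_0\}\le\nu$, gives the first claim.

The function $g_+$ increases strictly until it reaches $\pi_+$. The function $g_-$ is nonincreasing, from $b\pi_-$ to $0$. Suppose $0<g_-(s)<b\pi_-$. The closed sets $\{p\le s\}$ and $\{p-bq\ge s\}$ are disjoint, and neither equals $\X$. Since $\X$ is connected, the relatively open set $\{p-bq<s<p\}$ is nonempty. Hence $g_-$ decreases strictly near $s$.

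We have $g_+(s)-g_-(s)=\int\min\{p,s\}$, so $g_+(\rho_0)=\nu+\mu_1$ and $g_-(\rho_0)=\mu_1$. If $\mu>\mu_1$, existence, uniqueness and $\rho_-<\rho_0<\rho_+$ follow from \eqref{eq:standing}. If $\mu\le\mu_1$, a solution would have $\rho_-<\rho_+\le\rho_0$. Then $b\pi_->\mu=g_-(\rho_-)\ge\mu_1>0$, and strict decrease near $\rho_-$ gives $\mu>\mu_1$, a contradiction.
\end{proof}

For $\mu>\mu_1$ let $\rho_\pm$ be the solution of \eqref{eq:levels}. For $\mu\le\mu_1$ put $\rho_+=\rho_-=\rho_0$. When $b=1$ and $\nu\to0$, the numbers $2\mu_0$ and $\mu_1$ tend to the asymptotic nearest neighbor error and the Bayes error. The first claim of the lemma is then a form of the inequality of \citet{Cover67}.

The conditions \eqref{eq:kkt} concern only the training points, whereas a detector is judged on all of $\X$. The next lemma connects the two. A direct capacity bound cannot do so, because Gaussian expansions with bounded weights can take any sign pattern on the sample. The lemma holds because the level stays away from zero. Let $P^\pm_\ell=\ell^{-1}\sum_{y_i=\pm1}\delta_{x_i}$, $\bar b=\max\{1,b\}$ and
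\[
K_\ell=\min\big\{(2M\lambda/\log\lambda)^{1/d},\ 1/\sigma\big\}.
\]

\begin{lemma}\label{lem:level}
For all $J\ge1$ and $\eta>0$ there is $C$ such that, with high probability, the following statements hold for all $\alpha\in[0,\bar b]^\ell$ and all $\theta$ with $1/J\le|\theta|\le J$.

(i) $\vol\{x\in\X:|F_\alpha(x)-\theta|\le\exp(-CK_\ell^2)\}\le\eta$.

(ii) For every axis-parallel box $I$ and each of the sets $S=\{F_\alpha>\theta\}$, $\{F_\alpha\ge\theta\}$ and $\X$,
\[
\Big|P_\ell^+(S\cap I)-\int_{S\cap I}p\Big|\le\eta,\qquad\Big|P_\ell^-(S\cap I)-\int_{S\cap I}q\Big|\le\eta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:level}.

\section{Limits of Optimal Solutions}\label{sec:limits}

We use the subsequence criterion for convergence in probability. Our proofs involve countably many events of high probability, such as those of Lemma~\ref{lem:level} with $J$ and $1/\eta$ integers. By the Borel--Cantelli lemma and a diagonal argument, every subsequence has a further one along which, almost surely, each of these events holds for all large $\ell$. We fix such a realization and argue deterministically.

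Call a further subsequence \emph{regular} if either $t>0$ along all of it or $t=0$ along all of it, and the following limits exist:
\[
\frac1\ell\sum_{y_i=1}\alpha_i\delta_{x_i}\to A\,dx,\qquad\frac1\ell\sum_{y_i=-1}\alpha_i\delta_{x_i}\to B\,dx,\qquad
\mathbf 1_{S(0)}\to\varphi_+,\qquad\mathbf 1_{S(1)}\to\varphi_-,\qquad\hat\rho_\pm\to\tau_\pm .
\]
The measures converge weakly, the indicators converge weak-$*$ in $L^\infty(\X)$, and $\tau_\pm\in[-\infty,\infty]$. The limit measures have densities because they are dominated by $p\,dx$ and $bq\,dx$. By compactness every subsequence contains a regular one, so it suffices to verify each claim along regular subsequences. We have $\varphi_+\le\varphi_-$, $\tau_-\le\tau_+$ and
\begin{equation}\label{eq:feasible}
0\le A\le p,\qquad0\le B\le bq,\qquad\int(A-B)=\nu,\qquad\int B\ge\mu,
\end{equation}
with $\int B=\mu$ if $t>0$ along the subsequence.

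\subsection{Limit of the optimal sphere center}

Define $u=0$ outside $\X$ and, on $\X$,
\[
u=\min\big\{p,\ \max\{\rho_-,\min\{p-bq,\rho_+\}\}\big\}.
\]
For $\mu\le\mu_1$ this is $\min\{p,\rho_0\}$, which does not involve the anomalies. Put
\[
(A^*,B^*)=\begin{cases}
\big(\min\{p,\rho_++bq\},\ \min\{bq,(p-\rho_-)_+\}\big),&\mu>\mu_1,\\[2pt]
\big(u+B^*,\ \frac\mu{\mu_1}\min\{bq,(p-\rho_0)_+\}\big),&\mu\le\mu_1 .
\end{cases}
\]
In both cases $(A^*,B^*)$ satisfies \eqref{eq:feasible}, $\int B^*=\mu$ and $A^*-B^*=u\le\rho_+$. Moreover,
\begin{equation}\label{eq:star}
A^*=p\text{ on }\{u<\rho_+\},\qquad B^*=bq\text{ on }\{u>\rho_-\},\qquad B^*=0\text{ on }\{u<\rho_-\}.
\end{equation}

\begin{theorem}\label{thm:center}
$F\to u$ in $L^2(\R^d)$. Along every regular subsequence, $A-B=u$.
\end{theorem}

\begin{proof}
Let $\tilde\kappa=\kappa_{\sigma/\sqrt2}$, so that $\kappa_\sigma=\tilde\kappa*\tilde\kappa$. Since $k_{ii}=1$, problem \eqref{D} minimizes $\|\tilde\kappa*w_\alpha\|_2$ over its feasible set. For every bounded measurable $f$,
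\begin{equation}\label{eq:kde}
\tilde\kappa*\frac1\ell\sum_if(x_i,y_i)\delta_{x_i}\ \to\ f(\cdot,1)p+f(\cdot,-1)q\quad\text{in }L^2(\R^d),
\end{equation}
because the mean converges and the integrated variance is $O(1/\lambda)$. The case $f=1$ shows that $\|\tilde\kappa*w_{\alpha'}\|_2\le C\|\alpha'\|_\infty$ for all $\alpha'\in\R^\ell$.

Give normal examples the weights $A^*(x_i)/p(x_i)$ and anomalies the weights $B^*(x_i)/q(x_i)$. The two class sums, divided by $\ell$, tend to $\nu+\mu$ and $\mu$. In each class, take a convex combination with the zero vector or with the vector of upper bounds, so that these values become exactly $\nu+\mu_\ell$ and $\mu_\ell$. By \eqref{eq:standing}, this changes the weights by $o(1)$ uniformly. The resulting vector is feasible, so \eqref{eq:kde} gives $\limsup\|\tilde\kappa*w_\alpha\|_2\le\|u\|_2$.

Along a regular subsequence, $\tilde\kappa*w_\alpha\to A-B$ weakly in $L^2$. By \eqref{eq:feasible} and \eqref{eq:star},
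\[
\int u\,(A-B-u)=\int(u-\rho_+)(A-A^*)-\int(u-\rho_-)(B-B^*)+(\rho_+-\rho_-)\Big(\int B-\mu\Big)\ge0 .
\]
Therefore $\limsup\|\tilde\kappa*w_\alpha-u\|_2^2\le2\|u\|_2^2-2\int u(A-B)\le0$. It follows that $A-B=u$ and that $F=\tilde\kappa*\tilde\kappa*w_\alpha\to u$.
\end{proof}

\subsection{Limit of the optimal radius and margin}

\begin{proposition}\label{prop:radius}
$\hat\rho_\pm\to\rho_\pm$. Along every regular subsequence,
\begin{equation}\label{eq:balance}
A=p(1-\varphi_+),\qquad\text{and}\qquad B=bq\,\varphi_-\ \text{ if }\rho_-\ne0 .
\end{equation}
If $\mu>\mu_1$, then also $(A,B)=(A^*,B^*)$.
\end{proposition}

\begin{proof}
Fix a real $\theta<\tau_+$ with $\theta\neq0$. For large $\ell$, every normal example with $F(x_i)<\theta$ has weight $1$. By Lemma~\ref{lem:level}(ii) and Theorem~\ref{thm:center}, every box $I$ satisfies
\[
\int_IA\ \ge\ \liminf P_\ell^+(I\cap\{F<\theta\})\ \ge\ \int_{I\cap\{u<\theta\}}p .
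\]
Hence $A=p$ almost everywhere on $\{u<\tau_+\}$. Applying the same argument to the other three implications in \eqref{eq:kkt} gives
\begin{equation}\label{eq:limitkkt}
A=\begin{cases}p&\text{on }\{u<\tau_+\},\\0&\text{on }\{u>\tau_+\},\end{cases}\qquad
B=\begin{cases}0&\text{on }\{u<\tau_-\},\\bq&\text{on }\{u>\tau_-\}.\end{cases}
\end{equation}
In particular $u\le0$ on $\{u>\tau_+\}$. As $\int u=\nu>0$, it follows that $\tau_+>0$ and $u\le\tau_+$.

Both limits are finite. If $\tau_+=\infty$, then $A=p$ and $\int B=\pi_+-\nu>\mu$. This forces $t=0$, hence $\tau_-=\infty$ and $B=0$, a contradiction. If $\tau_-=-\infty$, then $\int B=b\pi_->\mu$. This forces $t=0$ and $\tau_+=-\infty$, again a contradiction.

Suppose $\tau_-<\tau_+$. Inspecting \eqref{eq:limitkkt} and $u=A-B$ on the four sets $\{u<\tau_-\}$, $\{u=\tau_-\}$, $\{\tau_-<u<\tau_+\}$ and $\{u=\tau_+\}$ gives
\[
A=\min\{p,\tau_++bq\},\qquad B=\min\{bq,(p-\tau_-)_+\}.
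\]
Since $t>0$, we have $\int B=\mu$, so $\tau_\pm$ solve \eqref{eq:levels}. By Lemma~\ref{lem:thresholds}, $\mu>\mu_1$ and $\tau_\pm=\rho_\pm$.

Suppose instead $\tau_-=\tau_+=\tau$. Then $u=p$ where $u<\tau$, and $p\ge A\ge\tau$ where $u=\tau$. Thus $u=\min\{p,\tau\}$ and $\tau=\rho_0$. Also $B=A-u\le(p-\rho_0)_+$, so $\mu\le\int B\le\mu_1$. Again $\tau_\pm=\rho_\pm$.

Finally, \eqref{eq:kkt} gives, for every box $I$,
\begin{equation}\label{eq:sandwich}
P_\ell^+(I\cap\{F<\hat\rho_+\})\ \le\ \frac1\ell\sum_{y_i=1,\,x_i\in I}\alpha_i\ \le\ P_\ell^+(I\cap\{F\le\hat\rho_+\}).
\end{equation}
Since $\hat\rho_+\to\rho_+>0$, Lemma~\ref{lem:level} shows that both outer terms equal $\int_{I\setminus S(0)}p+o(1)$. This proves the first identity in \eqref{eq:balance}. The second follows in the same way at the level $\hat\rho_-$.
\end{proof}

We can now locate the point at which the margin opens.

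\begin{theorem}\label{thm:phases}
The optimal margin of \eqref{P} has three phases.

(i) If $\mu<\mu_0$, then $t=0$ with high probability.

(ii) If $\mu_0<\mu\le\mu_1$, then $t>0$ with high probability, but $t/\sigma^d\to0$.

(iii) If $\mu>\mu_1$, then $t/\sigma^d\to2(2\pi)^{d/2}(\rho_+-\rho_-)/\nu>0$.
\end{theorem}

\begin{proof}
Since $t=c_\ell(\hat\rho_+-\hat\rho_-)$, the limits of $t/\sigma^d$ follow from Proposition~\ref{prop:radius}. Now let $\mu\le\mu_1$. Then $\rho_-=\rho_0>0$ and $A-B=\min\{p,\rho_0\}$, so \eqref{eq:balance} gives $p\varphi_++bq\varphi_-=(p-\rho_0)_+$. Equivalently,
\[
(p+bq)\varphi_-=(p-\rho_0)_++p(\varphi_--\varphi_+).
\]
Multiplying by $bq/(p+bq)$ and integrating yields
\begin{equation}\label{eq:shell}
\int B=\mu_0+\int\frac{bpq}{p+bq}\,(\varphi_--\varphi_+).
\end{equation}
If $t>0$ along the subsequence, then $\mu=\int B\ge\mu_0$. If $t=0$ along it, then $\varphi_-=\varphi_+$ and $\mu\le\int B=\mu_0$. So the first case is impossible when $\mu<\mu_0$, and the second is impossible when $\mu>\mu_0$.
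\end{proof}

By \eqref{eq:shell}, the shell between the spheres holds a nonvanishing fraction of the data in phase (ii), although its width is negligible.

\subsection{$\nu$-property}

An example is a support vector if $\alpha_i>0$, and a margin error if its loss in \eqref{P} is positive. Let $m_+$ and $s_+$ count the margin errors and support vectors in the normal class, and let $n_+$ and $s_-$ count them among the anomalies.

\begin{proposition}\label{prop:nu}
Let $\bar\mu=\max\{\mu,\mu_0\}$. Then $\ell^{-1}\sum_{y_i=-1}\alpha_i\to\bar\mu$, and
\[
\frac{m_+}\ell,\quad\frac{s_+}\ell,\quad\int_{\X\setminus S(0)}p\qquad\text{all converge to }\nu+\bar\mu .
\]
If $\rho_-\ne0$, which excludes at most one value of $\mu$, then
\[
\frac{n_+}\ell,\quad\frac{s_-}\ell,\quad\int_{S(1)}q\qquad\text{all converge to }\bar\mu/b .
\]
\end{proposition}

\begin{proof}
For $\mu\le\mu_1$, both cases in the preceding proof give $\int B=\bar\mu$. For $\mu>\mu_1$ we have $\int B=\mu=\bar\mu$. Hence $\int A=\nu+\bar\mu$. The numbers $m_+/\ell$ and $s_+/\ell$ lie between the outer terms of \eqref{eq:sandwich} with $I=\X$. These terms and $\int_{\X\setminus S(0)}p$ all tend to $\int A$. The anomalous class is treated in the same way.
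\end{proof}

\section{Consistency of the Decision Regions}\label{sec:consistency}

The three requirements on a detector $S\subset\X$ are combined in the risk
\[
\int_{\X\setminus S}p+b\int_Sq+s\vol(S)=\pi_+-\int_S(p-bq-s).
\]
Up to null sets, its unique minimizer is the Neyman--Pearson region $O_s=\{p-bq>s\}$. For $s>0$ it follows that $O_s$ has the least volume among all sets whose two error probabilities are at most its own. We say that random sets $S_\ell$ \emph{converge} to a fixed set $S$ if $\vol(S_\ell\triangle S)\to0$. Inclusions below hold up to null sets.

\begin{theorem}\label{thm:consistency}
(i) Let $\mu<\mu_1$, and let $S_\ell=\{x\in\X:\|\Phi(x)-\ba\|\le R_\ell\}$ for arbitrary data-dependent radii $R_\ell$. If $S_\ell$ converges to a set $S$ of positive volume, then $\{p>s\}\subset S\subset\{p\ge s\}$ for some $s\le\rho_0$.

(ii) Let $\mu>\mu_1$ and $0<\vartheta<1$. Then $S(\vartheta)$ converges to $O_s$ with $s=(1-\vartheta)\rho_++\vartheta\rho_-$.

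(iii) For every $s>0$ with $0<\vol(O_s)<1$, there are $\nu$ and $\mu$ satisfying \eqref{eq:standing} for which $S(1/2)$ converges to $O_s$.

(iv) For every $\mu$, the small sphere $S(0)$ converges to no set. If $\mu>\mu_1$, then for every bounded measurable $f$,
\[
\int_{S(0)}f\ \to\ \int_{O_{\rho_+}}\Big(1-\frac{\rho_++bq}p\Big)f .
\]
\end{theorem}

\begin{proof}
(i) Write $S_\ell=\{F\ge\theta_\ell\}$. Take a regular subsequence along which $\vol(S_\ell\triangle S)\to0$ and $\theta_\ell\to\theta\in[-\infty,\infty]$. Theorem~\ref{thm:center} gives $\{u>\theta\}\subset S\subset\{u\ge\theta\}$, where $u=\min\{p,\rho_0\}$. Hence $\theta\le\rho_0$, and the claim follows if $\theta<\rho_0$. Let $\theta=\rho_0$, so that $u=\rho_0$ on $S$. After passing to a further subsequence, one of three cases holds throughout.

If $\theta_\ell\ge\hat\rho_+$, then $\varphi_+=1$ on $S$. By \eqref{eq:balance}, $A=0$ and $u\le0$ on $S$, a contradiction.

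If $\hat\rho_-<\theta_\ell<\hat\rho_+$, then $t>0$ and $\varphi_+\le\mathbf 1_S\le\varphi_-$. On $S$ we get $B=bq$. Off $S$ we get $A=p$, and so $B=(p-\rho_0)_+$. Thus $\mu=\int B\ge\mu_1$, a contradiction.

If $\theta_\ell\le\hat\rho_-$, then $\varphi_+=\varphi_-=0$ off $S$, and so $u=p$ there. Hence $\{p>\rho_0\}\subset S\subset\{p\ge\rho_0\}$.

(ii) For $\rho_-<s<\rho_+$ we have $\{u>s\}=O_s$, and $\{u=s\}=\{p-bq=s\}$ is null. Apply Theorem~\ref{thm:center} and Proposition~\ref{prop:radius}.

(iii) The hypothesis gives $g_+(s)<\pi_+$ and $0<g_-(s)<b\pi_-$. Also $g_+(s)-g_-(s)>0$. So for small $\varepsilon>0$, the parameters $\mu=g_-(s-\varepsilon)$ and $\nu=g_+(s+\varepsilon)-\mu$ are positive and satisfy \eqref{eq:standing}. By Lemma~\ref{lem:thresholds}, they have $\mu>\mu_1$ and $\rho_\pm=s\pm\varepsilon$. Apply (ii).

(iv) By Theorem~\ref{thm:center} and Proposition~\ref{prop:radius}, $\varphi_+=0$ on $\{u<\rho_+\}$, which contains $\{p=0\}$. The displayed limit now follows from $p(1-\varphi_+)=A^*$. For any $\mu$, suppose $S(0)$ converged to $S$. Then $\varphi_+=\mathbf 1_S$, so $A=0$ and $u\le0<\rho_+$ on $S$. Hence $S$ is null and $A=p$. But $\mu_0<\int(p-\rho_0)_+=\pi_+-\nu$, so $\int A=\nu+\bar\mu<\pi_+$, a contradiction.
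\end{proof}

A positive margin is therefore not enough, since phase (ii) with $\mu<\mu_1$ falls under Theorem~\ref{thm:consistency}(i). The threshold $\mu_1$ depends on the unknown densities, but one run of SVDD gives an upper estimate of it.

\begin{corollary}\label{cor:tuning}
Suppose $2\mu_0+\nu/2<\min\{b\pi_-,\pi_+-\nu\}$. Solve \eqref{D} with $\mu=0$, and put $\hat\mu_0=\ell^{-1}\sum_{y_i=-1}\alpha_i$. Then solve \eqref{P} on the same data with $\mu_\ell=2\hat\mu_0+\nu/2$. For $0<\vartheta<1$, the resulting region $S(\vartheta)$ converges to the Neyman--Pearson region given by Theorem~\ref{thm:consistency}(ii) with $\mu=2\mu_0+\nu/2$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:nu}, $\hat\mu_0\to\mu_0$. By Lemma~\ref{lem:thresholds}, the limit of $\mu_\ell$ exceeds $\mu_1$.
\end{proof}

\begin{example}
Let $d=1$, $p=1/2$, $q(x)=(1+2x)/4$, $b=1$ and $\nu=0.05$. The admissible range is $\mu<0.45$, and
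\[
\rho_0=0.05,\qquad\mu_0=0.45\,(1-\log\tfrac53)\approx0.220,\qquad\mu_1=0.41 .
\]
For $\mu<0.41$, the only set of positive length to which spheres around $\ba$ can converge is $[0,1]$. For $\mu=0.4275$ we get $\rho_+=0.1$ and $\rho_-\approx0.019$. The middle sphere then converges to an optimal interval, approximately $[0,0.381)$. The small sphere accepts only the fraction $(0.3-x)_+$ of the points near $x$.
\end{example}

\section{Connection to Parzen Windows}\label{sec:parzen}

In this section the bandwidth is polynomial in the sample size:
\begin{equation}\label{eq:poly}
\boxed{\ \ell^{-\gamma_2}\le\sigma\le\ell^{-\gamma_1}\quad\text{for some }0<\gamma_1\le\gamma_2<1/d.\ }
\end{equation}
Then $L=\min\{(\lambda/\log\ell)^{1/d},\sigma^{-1/3}\}$ grows at least as fast as a positive power of $\ell$. Let $\hat p=\kappa_\sigma*P_\ell^+$ and $\hat q=\kappa_\sigma*P_\ell^-$ be the Parzen estimates, and put
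\[
\hat u=\min\big\{\hat p,\ \max\{\hat\rho_-,\min\{\hat p-b\hat q,\hat\rho_+\}\}\big\}.
\]
Removing the interfaces $\{p=\rho_-\}$ and $\{p-bq=\rho_\pm\}$ from the interior of $\X$ leaves four open sets:
\[
\Omega_1=\{p-bq>\rho_+\},\quad\Omega_2=\{p-bq<\rho_-<p\},\quad\Omega_3=\{\rho_-<p-bq<\rho_+\},\quad\Omega_4=\{p<\rho_-\}.
\]
The Parzen estimates converge uniformly on compact subsets of the interior. So on compact subsets of $\Omega_1,\dots,\Omega_4$, with high probability, $\hat u$ equals $\hat\rho_+$, $\hat\rho_-$, $\hat p-b\hat q$ and $\hat p$, respectively.

\begin{theorem}\label{thm:parzen}
Suppose \eqref{eq:poly} holds, and let $D$ be a compact subset of the interior of $\X$. Then $\sup_D|F-u|\to0$. If $D\subset\Omega_1\cup\dots\cup\Omega_4$, there is $c>0$ such that, with high probability,
\[
\sup_D|F-\hat u|\le\exp(-cL^2).
\]
\end{theorem}

The proof is in Appendix~\ref{app:parzen}. The error is far below the statistical error of $\hat p$ and $\hat q$. Away from the interfaces, the quadratic program thus contributes essentially two numbers, $\hat\rho_+$ and $\hat\rho_-$. In particular, the consistent spheres are Parzen rules, and uniform error bounds for Parzen estimates transfer to them.

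\begin{corollary}
Suppose \eqref{eq:poly} holds, $\mu>\mu_1$ and $0<\vartheta<1$. Put $\hat s=(1-\vartheta)\hat\rho_++\vartheta\hat\rho_-$. For every compact subset $D$ of the interior of $\X$ there is $c>0$ such that, with high probability,
\[
D\cap\{\hat p-b\hat q\ge\hat s+e^{-cL^2}\}\ \subset\ D\cap S(\vartheta)\ \subset\ \{\hat p-b\hat q\ge\hat s-e^{-cL^2}\}.
\]
\end{corollary}

\begin{proof}
Let $s$ be the limit of $\hat s$. For small $\varepsilon>0$, the set $D\cap\{|p-bq-s|\le\varepsilon\}$ is a compact subset of $\Omega_3$, where the exponential bound applies. On the rest of $D$, uniform convergence puts $F$ and $\hat p-b\hat q$ on the same side of $\hat s$.
\end{proof}

Theorem~\ref{thm:parzen} says that $F$ is extremely flat on $\Omega_1\cup\Omega_2$, and Lemma~\ref{lem:level}(i) limits how flat it can be. Together they give the size of the margin in the middle phase.

\begin{theorem}\label{thm:size}
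Suppose \eqref{eq:poly} holds and $\mu_0<\mu<\mu_1$. There are $c,C>0$ such that, with high probability,
\[
c\min\Big\{\sigma^2\Big(\frac\ell{\log\ell}\Big)^{2/d},\ \sigma^{-2/3}\Big\}\ \le\ \log\frac1t\ \le\ C\min\Big\{\sigma^2\Big(\frac\ell{\log\ell}\Big)^{2/d},\ \sigma^{-2}\Big\}.
\]
If $\sigma\le\ell^{-3/(4d)}$, both bounds have order $\sigma^2(\ell/\log\ell)^{2/d}$.
\end{theorem}

\begin{proof}
Put $\Delta=\hat\rho_+-\hat\rho_-=t/c_\ell$. Both $\log(1/c_\ell)$ and $\log\lambda$ have order $\log\ell$. It therefore suffices to show that $e^{-CK_\ell^2}<\Delta\le e^{-cL^2}$ with high probability.

Choose $\eta>0$ with $M\eta<\mu-\mu_0$ and $J$ with $1/J<\rho_0<J$, and take $C$ from Lemma~\ref{lem:level}. Suppose $\Delta\le e^{-CK_\ell^2}$ along a regular subsequence. Then $\vol(S(1)\setminus S(0))\le\eta$ by Lemma~\ref{lem:level}(i). Now \eqref{eq:shell} gives $\mu\le\int B\le\mu_0+M\eta$, a contradiction.

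Since $\rho_\pm=\rho_0$, the set $\Omega_1\cup\Omega_2$ equals $\{p>\rho_0\}$ up to a null set. As $\mu<\mu_1$, there are compact sets $D_1\subset\Omega_1$ and $D_2\subset\Omega_2$ with
\[
\int_{D_1}bq+\int_{D_2}(p-\rho_0)>\mu .
\]
Take $c$ from Theorem~\ref{thm:parzen} for $D_1\cup D_2$. Suppose $\Delta>e^{-cL^2}$ along a regular subsequence. Then $F>\hat\rho_-$ on $D_1$ and $F<\hat\rho_+$ on $D_2$. By \eqref{eq:balance}, $B=bq$ on $D_1$, while $A=p$ and $B=p-\rho_0$ on $D_2$. Thus $\int B>\mu$, which contradicts $t>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The margin of the Gaussian SSLM opens at $\mu_0$ and becomes statistically useful at the strictly larger value $\mu_1$. Beyond $\mu_1$, the method estimates optimal detectors, provided that one predicts with a sphere strictly inside the margin. This change of decision rule costs no additional training.

The results are asymptotic, with dimension and class probabilities fixed, and we have not run experiments. We have not decided consistency at the single value $\mu=\mu_1$. In the middle phase we determine the false alarm rate of the small sphere and the miss rate of the large one, but not where in $\X$ these errors occur. Finally, the two bounds of Theorem~\ref{thm:size} do not match for wide bandwidths.

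\appendix

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

In both appendices we rescale space by $\sigma$. Let $\kappa=\kappa_1$, $z_i=x_i/\sigma$ and $\omega=\lambda^{-1}\sum_iy_i\alpha_i\delta_{z_i}$, so that $F_\alpha(\sigma z)=(\kappa*\omega)(z)$. Integrals in $z$ are over $\R^d$. The expected number of points $z_i$ in a set $E$ is at most $M\lambda\vol(E)$. The Fourier transform is $\widehat f(\xi)=\int f(z)e^{-\mathrm i\xi\cdot z}dz$.

We use two classical inequalities for a polynomial $T$ of degree at most $N$. In one variable, Bernstein's inequality gives $|T(\zeta)|\le(2|\zeta|+1)^N\max_{[-1,1]}|T|$ for $\zeta\in\mathbb C$. For real $T$, a convex body $Q\subset\R^d$ and a set $E\subset Q$ of positive volume, the Remez inequality of \citet{Brudnyi73} gives
\begin{equation}\label{eq:remez}
\sup_Q|T|\le\big(4d\vol(Q)/\vol(E)\big)^N\sup_E|T| .
\end{equation}

Write $K=K_\ell$. Then $K\to\infty$, and $K^d\le\lambda$ for large $\ell$. Put $v=\omega-\theta\,dz$ and $G=\kappa*v$. Thus $G(z)=F_\alpha(\sigma z)-\theta$, and $G$ extends to an entire function on $\mathbb C^d$. Constants $C$ depend only on $d$, $M$, $b$ and $J$, and all estimates are uniform in $\alpha$ and $\theta$.

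\medskip\noindent\emph{Step 1: most blocks are near a gap in the sample.}
Partition $\R^d$ into cubes of side $K$, and call those meeting $\X/\sigma$ \emph{blocks}. There are at most $(3/(\sigma K))^d$ of them. Separately, partition $\R^d$ into \emph{cells} of side $1/K$. A block with center $z_0$ is \emph{good} if:
\begin{itemize}
\item[(a)] some cell with center within $2\sqrt dK$ of $z_0$ contains no sample point;
\item[(b)] every cell meeting $\{|z-z_0|\le K^2\}$ contains at most $10M\lambda K^{-d}$ sample points;
\item[(c)] $\lambda^{-1}\sum_i(1+|z_i-z_0|/K)^{-d-1}\le K^{d+1}$.
\end{itemize}
We claim that each block is good with probability $1-o(1)$, uniformly over blocks.

If $K=1/\sigma$, a cell just outside $\X/\sigma$ satisfies (a). Otherwise each cell has expected count at most $\frac12\log\lambda$, so it is empty with probability at least $1/\lambda$. The block contains at least $K^{2d}/C\ge\lambda^2/(C\log^2\lambda)$ cells. The events that two distinct cells are empty are nonpositively correlated. By Chebyshev's inequality, (a) fails with probability at most $C\log^2\lambda/\lambda$.

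For (b), note that $M\lambda K^{-d}\ge\frac12\log\lambda$. By Chernoff's bound, a given cell violates (b) with probability at most $\exp(-8M\lambda K^{-d})\le\lambda^{-4}$. At most $CK^{3d}\le C\lambda^3$ cells are involved.

The sum in (c) has mean at most $CK^d$, so (c) fails with probability at most $C/K$.

This proves the claim. In the original coordinates, the total volume of the bad blocks therefore tends to zero in probability.

\medskip\noindent\emph{Step 2: an upper bound for $G$.}
Fix a good block. Let $S\ge K$ and $\zeta\in\mathbb C^d$ with $|\zeta-z_0|\le S$. Then
\[
|\kappa(\zeta-z_i)|=\kappa(\operatorname{Re}\zeta-z_i)\,e^{|\operatorname{Im}\zeta|^2/2}
\le C(1+S/K)^{d+1}(1+|z_i-z_0|/K)^{-d-1}e^{S^2/2}.
\]
By (c), for large $\ell$,
\begin{equation}\label{eq:growth}
|G(\zeta)|\le C(K+S)^{d+1}e^{S^2/2}+J\le e^{S^2}.
\end{equation}

\medskip\noindent\emph{Step 3: the gap forces a lower bound for $G$.}
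Let $z_*$ be the center of the empty cell in (a). Fix a Schwartz function $\psi\ge0$ with $\int\psi=1$ and with $\widehat\psi$ supported in the unit ball. For a constant $\beta\ge1$ to be chosen, put $f(z)=(\beta K)^d\psi(\beta Kz)$. Fourier inversion gives
\begin{equation}\label{eq:test}
\int f(z-z_*)\,e^{-|z-z_*|^2/2}\,dv(z)=\int\widehat f(\xi)\,\kappa(\xi)\,G(z_*+\mathrm i\xi)\,d\xi .
\end{equation}
The Lebesgue part of $v$ contributes $-\theta(1-o(1))$ to the left side. To bound the contribution of $\omega$, use
\[
f(z)\le C\beta^{-d-2}K^d(K|z|)^{-2d-2}.
\]
The cell displaced from the empty one by $j/K$, where $j\in\mathbb Z^d\setminus\{0\}$, is at distance at least $|j|_\infty/(2K)$ from $z_*$. By (b), the points with $|z_i-z_0|\le K^2$ contribute at most
\[
C\beta^{-d-2}\sum_{j\ne0}|j|_\infty^{-2d-2}\le C/\beta
\]
in absolute value. For the other points, $f(z_i-z_*)\le CK^{-d-2}(1+|z_i-z_0|/K)^{-d-1}$. By (c), they contribute at most $C/K$.

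Fix $\beta$ so large that the left side of \eqref{eq:test} has modulus at least $1/(2J)$ for large $\ell$. Since $|\widehat f|\le1$ and $\int\kappa=1$,
\begin{equation}\label{eq:lower}
\max_{|\xi|\le\beta K}|G(z_*+\mathrm i\xi)|\ge1/(2J).
\end{equation}

\medskip\noindent\emph{Step 4: polynomial approximation.}
Put $\beta'=\beta+2\sqrt d$. The block and the points in \eqref{eq:lower} lie in the complex ball of radius $\beta'K$ around $z_0$. Fix $R\ge2e\beta'$, and put
\[
N=\lceil R^2K^2\rceil,\qquad\delta=(e\beta'/R)^N .
\]
Let $T$ be the Taylor polynomial of $G$ at $z_0$ of total degree $N$. It has real coefficients. Apply Cauchy's estimates on complex lines through $z_0$, using \eqref{eq:growth} with $S=RK$. On the ball of radius $\beta'K$ this gives
\[
|G-T|\le e^N\sum_{j>N}(\beta'/R)^j\le\delta .
\]
Since $\delta\to0$, \eqref{eq:lower} shows that $|T|\ge1/(4J)$ somewhere in this ball. Bernstein's inequality, applied in each variable, shows that the supremum of $|T|$ on the block is at least $(4\beta'+1)^{-dN}/(4J)\ge C^{-N}$. By \eqref{eq:remez}, the set $\{|T|\le2\delta\}$ occupies at most a fraction
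\[
4dC(2\delta)^{1/N}\le C'/R
\]
of the block, where $C'$ does not depend on $R$.

\medskip\noindent\emph{Step 5: conclusion.}
Define $T$ as above on each good block, set $T=0$ on bad blocks, and return to the original coordinates. On $\X$,
\[
\{T>2\delta\}\subset\{F_\alpha>\theta\}\subset\{F_\alpha\ge\theta\}\subset\{T\ge-2\delta\},\qquad
\{|F_\alpha-\theta|\le\delta\}\subset\{|T|\le2\delta\}.
\]
By Steps 1 and 4, $\vol\{|T|\le2\delta\}\le3^dC'/R+o(1)$. Fix $R$ so that this is at most $\eta/(2M)$ with high probability. Since $\log(1/\delta)=O(K^2)$ and $M\ge1$, this proves (i).

For every sample, $\alpha$ and $\theta$, the function $T$ belongs to one deterministic linear space: the functions that are polynomials of degree at most $N$ on each block. This space contains the constants, and its dimension is
\[
V\le(N+1)^d\big(3/(\sigma K)\big)^d=O(\ell K^d/\lambda)=O(\ell/\log\lambda)=o(\ell).
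\]
Its positivity sets have VC dimension at most $V$. By Sauer's lemma, the intersections of these sets or their complements with boxes have shatter coefficient at most $2(e\ell/V)^V(\ell+1)^{2d}=e^{o(\ell)}$. The Vapnik--Chervonenkis inequality \citep[Chapters 12 and 13]{Devroye96} shows that, with high probability, $P_\ell^\pm$ differ from their means by at most $\eta/2$ on all such sets. The first chain of inclusions now gives (ii). \qed

\section{Proof of Theorem~\ref{thm:parzen}}\label{app:parzen}

The proof rests on the fact that the Gaussian kernel stays almost positive definite under a slowly varying weight. In this appendix $K\ge1$ is a free parameter, $z^{(j)}$ is the $j$th coordinate of $z$, and
\[
\chi(z)=\Big(\sum_{j=1}^d\cosh(z^{(j)}/K)\Big)^{-1},\qquad\tilde\chi(z)=d\,\chi(z)\,e^{z^{(1)}/2K}.
\]
Note that $\chi(z)\le2e^{-|z|_\infty/K}$, $\chi(z')\le e^{|z-z'|/K}\chi(z)$ and $\tilde\chi(0)=1$.

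\begin{lemma}\label{lem:weight}
Let $v$ be a finite signed measure plus a multiple of Lebesgue measure, and let $G=\kappa*v$. With $c,C>0$ depending only on $d$,
\[
\int\chi G\,dv\ \ge\ c\Big(\int\kappa\tilde\chi\,dv\Big)^2-Ce^{-2K^2}\Big(\int\chi^{1/2}\,d|v|\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ range over the $2d$ vectors of length $1/K$ along the coordinate axes, so that $1/\chi=\frac12\sum_\epsilon e^{\epsilon\cdot z}$. Put $v_\epsilon=\chi e^{\epsilon\cdot z/2}v$. Its total variation is at most $\sqrt2\int\chi^{1/2}d|v|$. Symmetrizing in $z$ and $z'$ gives
\[
\int\chi G\,dv=\frac12\sum_\epsilon\iint\cosh\big(\epsilon\cdot(z-z')/2\big)\,\kappa(z-z')\,dv_\epsilon(z)\,dv_\epsilon(z').
\]
The double integral equals
\[
(2\pi)^{-d}e^{1/(8K^2)}\int|\widehat{v_\epsilon}(\xi)|^2e^{-|\xi|^2/2}\cos(\epsilon\cdot\xi/2)\,d\xi .
\]
Now $\cos(\epsilon\cdot\xi/2)\ge\frac12-\frac32\mathbf 1\{|\epsilon\cdot\xi|>2\}$, and the exceptional set has Gaussian measure at most $2e^{-2K^2}$. So the double integral is at least
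\[
\frac12\iint\kappa(z-z')\,dv_\epsilon\,dv_\epsilon-Ce^{-2K^2}\Big(\int\chi^{1/2}d|v|\Big)^2 .
\]
Since $\kappa$ is positive definite, $\kappa(0)\iint\kappa(z-z')\,dv_\epsilon\,dv_\epsilon\ge(\int\kappa\,dv_\epsilon)^2$. Summing over $\epsilon$ proves the lemma.
\end{proof}

\noindent\emph{Preliminaries.}
Bernstein's concentration inequality and a union bound give the following. For each $\eta\in(0,1)$ there is $C_\eta$ such that, if $h=h_\ell\le1$ and $\lambda h^d\ge C_\eta\log\ell$, then with high probability
\begin{equation}\label{eq:counts}
\text{in every cell of the grid of side $h$, both class counts are within $\eta\lambda h^d$ of their means.}
\end{equation}
Taking $h$ constant shows that every unit cube contains at most $C\lambda$ of the points $z_i$. Taking $h=\eta$ small shows that $\hat p\to p$ and $\hat q\to q$ uniformly on compact subsets of the interior of $\X$. We work on these events, and we also use $\hat\rho_\pm\to\rho_\pm$.

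Fix an interior point $x_0$ and $\eta\in(0,1)$. Let $U$ be a closed ball around $x_0$, in the interior of $\X$, on which $p$ and $q$ vary by at most $\eta$. By compactness of $D$, it suffices to prove the estimates uniformly for $x$ in the concentric ball of half the radius. Given such an $x$, translate the rescaled coordinates so that $x/\sigma$ is the origin.

Outside the image of $U$ we have $|z|\ge c/\sigma$. The functions $G$ below, and the total variations of the atomic measures, are $O(\sigma^{-d})$. Hence the region outside $U$ contributes at most
\begin{equation}\label{eq:outside}
\ell^Ce^{-c/(\sigma K)}
\end{equation}
to each integral weighted by $\chi$. For $K\le\sigma^{-1/3}$ this is at most $\ell^Ce^{-cK^2}$. Constants $c$ in exponents may depend on $x_0$ and $U$. Constants $C$ do not depend on $\eta$ or $K$.

\medskip\noindent\emph{Step 1: comparison with constant weights.}
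Put $\alpha_+^0=A^*(x_0)/p(x_0)$, taken to be $1$ if $p(x_0)=0$, and $\alpha^0_-=B^*(x_0)/q(x_0)$. Let $F^0=\alpha_+^0\hat p-\alpha_-^0\hat q$, so that $|F^0-u(x_0)|\le C\eta$ on $U$. Define
\[
v_i=y_i(\alpha_i-\alpha^0_{y_i}),\qquad v=\lambda^{-1}\sum_iv_i\delta_{z_i}.
\]
Then $G=\kappa*v$ is $F-F^0$ in rescaled coordinates. By \eqref{eq:kkt} and \eqref{eq:star},
\[
v_i\,(F(x_i)-\hat\rho_{y_i})\le0\le v_i\,(u(x_0)-\rho_{y_i}).
\]
Consequently, for $x_i\in U$,
\begin{equation}\label{eq:monotone}
v_iG(z_i)\le|v_i|\,\big(C\eta-|u(x_0)-\rho_{y_i}|\big).
\end{equation}

First keep $K$ fixed. The bound on the counts in unit cubes and \eqref{eq:monotone} give
\[
\int\chi G\,dv\le C\eta K^d+o(1),\qquad\int\chi^{1/2}d|v|\le CK^d,\qquad\Big|G(0)-\int\kappa\tilde\chi\,dv\Big|\le C/K .
\]
By Lemma~\ref{lem:weight},
\[
|G(0)|\le C\big((\eta K^d)^{1/2}+K^de^{-K^2}+1/K\big)+o(1).
\]
Also $|F(x)-u(x)|\le|G(0)|+C\eta$. Choosing $K$ large and then $\eta$ small proves that $\sup_D|F-u|\to0$.

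\medskip\noindent\emph{Step 2: the regions $\Omega_3$ and $\Omega_4$.}
If $x_0$ lies in one of these regions, then $u(x_0)\notin\{\rho_-,\rho_+\}$, and $F^0=\hat u$ on $U$ when $\eta$ is small. For small $\eta$, \eqref{eq:monotone} gives $v_iG(z_i)\le-c|v_i|$ on $U$. Take $K=L$. Lemma~\ref{lem:weight} and \eqref{eq:outside} give $\int\chi\,d|v|\le\ell^Ce^{-cL^2}$. Since $\kappa\le C\chi$, a bound of the same form holds for $|G(0)|$. The factor $\ell^C$ is absorbed by decreasing $c$.

\medskip\noindent\emph{Step 3: the regions $\Omega_1$ and $\Omega_2$.}
Define a level $\theta$ and two functions $\psi_\pm$ on $\R$ by
\[
\begin{array}{llll}
x_0\in\Omega_1:&\theta=\hat\rho_+,&\psi_+(s)=\min\{s,0\},&\psi_-(s)=-bs,\\[2pt]
x_0\in\Omega_2:&\theta=\hat\rho_-,&\psi_+(s)=s,&\psi_-(s)=-b\max\{s,0\}.
\end{array}
\]
Now let $v=\omega-\theta\,dz$, so that $G=\kappa*v$ is $F-\theta$ in rescaled coordinates. By \eqref{eq:kkt} and $\hat\rho_-\le\hat\rho_+$,
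\begin{equation}\label{eq:psi1}
y_i\alpha_iG(z_i)\le\psi_{y_i}(G(z_i))\quad\text{for all }i .
\end{equation}
By the definitions of $\Omega_1$ and $\Omega_2$, there is $c_0>0$, independent of $\eta$, such that for large $\ell$,
\begin{equation}\label{eq:psi2}
p(x_0)\psi_+(s)+q(x_0)\psi_-(s)-\theta s\le-c_0|s|\quad\text{for all }s\in\R .
\end{equation}
To combine these inequalities we must replace sums over the sample by integrals. Take $K=c_1L$ and $h=\eta/K$. Choose the constant $c_1\le1$, depending on $\eta$, so small that \eqref{eq:counts} applies. Write $\osc f(z)=\sup_{|z'-z|_\infty\le h}|f(z')-f(z)|$. We claim that
\begin{equation}\label{eq:osc}
\int\chi\osc G\,dz\le C\eta\int\chi|G|\,dz+\ell^Ce^{-K^2/4}.
\end{equation}

Fix a real Schwartz function $\phi$ with $0\le\widehat\phi\le1$ and $\widehat\phi=1$ on the ball of radius $2$. Put $\phi_K(z)=K^d\phi(Kz)e^{-|z|^2/2}$. Then $\widehat{\phi_K}=\widehat\phi(\cdot/K)*\kappa$. This function takes values in $[0,1]$ and is at least $1-Ce^{-K^2/4}$ for $|\xi|\le K$. The Fourier transform of $\kappa*\omega$ is bounded by $C\sigma^{-d}e^{-|\xi|^2/2}$, and $\theta$ is bounded. Therefore
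\begin{equation}\label{eq:reproduce}
\|G-\phi_K*G\|_\infty\le\ell^Ce^{-K^2/4}.
\end{equation}
Moreover, $|\nabla\phi_K(z)|\le CK^{d+1}(1+K|z|)^{-d-1}e^{-|z|^2/4}$, which gives
\[
\int e^{|z|/K}\osc\phi_K(z)\,dz\le ChK=C\eta .
\]
Since $\osc(\phi_K*G)\le(\osc\phi_K)*|G|$ and $\chi(z')\le e^{|z-z'|/K}\chi(z)$, the claim \eqref{eq:osc} follows.

Let $Q$ be a cell of side $h$ inside the image of $U$. For $z,z'\in Q$, the values of $\chi\psi_\pm(G)$ at $z$ and $z'$ differ by at most $C\chi(z)(\osc G(z)+\eta|G(z)|)$. Averaging over $z\in Q$ and using \eqref{eq:counts} gives
\[
\Big|\frac1\lambda\sum_{y_i=1,\,z_i\in Q}\chi(z_i)\psi_+(G(z_i))-p(x_0)\int_Q\chi\psi_+(G)\,dz\Big|\le C\int_Q\chi\,(\osc G+\eta|G|)\,dz .
\]
The same holds for the anomalies, with $q(x_0)$ and $\psi_-$. Sum over these cells, and bound the remaining region as in \eqref{eq:outside}. With \eqref{eq:psi1}, \eqref{eq:psi2} and \eqref{eq:osc}, we obtain
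\[
\int\chi G\,dv\le-(c_0-C\eta)\int\chi|G|\,dz+\ell^Ce^{-cK^2}.
\]
By Lemma~\ref{lem:weight}, the left side is at least $-\ell^Ce^{-2K^2}$. Fix $\eta$ with $C\eta\le c_0/2$. Then $\int\chi|G|\,dz\le\ell^Ce^{-cK^2}$. Finally, $|\phi_K|\le CK^d\chi$, so \eqref{eq:reproduce} gives
\[
|F(x)-\theta|=|G(0)|\le\ell^Ce^{-cK^2}\le e^{-c'L^2}
\]
for some $c'>0$ and all large $\ell$. Since $\hat u=\theta$ near $x_0$, the proof is complete. \qed

\end{document}
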